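# A Second-Moment Proof of the Exact Error Formula for Offline Policy Evaluation with Misspecified Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the linear direct method of offline policy evaluation when its model is wrong. Miyaguchi (2021) showed that its error converges almost surely to a multiple of the inner product of two residual functions. The assumptions are mixing data, bounded rewards and features, and a projected Bellman equation that stays well conditioned as the sample grows. We prove this theorem, with its uniformity over initial distributions and target policies, from one deterministic inequality and one variance computation. No martingale or exponential inequality is needed, and the feature covariance may be singular. As in the original proof, uniformity over policies refers to the deviation probabilities; we show that it cannot hold pathwise in general. Separately, using standard martingale inequalities, we recover the accompanying finite-sample bound without its explicit dependence on the dimension.

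## 1 Introduction

Offline policy evaluation (OPE) asks for the value $J(\pi)$ of a policy $\pi$, given a fixed record of transitions. The linear direct method fits a linear model of rewards and transitions and reports the value $\hat J(\pi)$ of the policy in that model. If the model is misspecified, some error can survive in the large-sample limit. The main theorem of Miyaguchi (2021, Theorem 6) identifies it. Under the mixing, boundedness and compatibility assumptions recalled below,

$$\hat J(\pi)-J(\pi)+\frac{\langle \mathcal R_B\mathcal R_\chi\rangle_\mu}{1-\gamma}\longrightarrow 0\quad\text{almost surely},$$

where $\mathcal R_B$ is a Bellman residual and $\mathcal R_\chi$ is a density-ratio residual.

The original proof tracks the estimator through each stage of its construction. It proves concentration for a residual vector, the empirical covariance and its pseudo-inverse, the fitted transition matrix, and the resolvent of that matrix (Propositions 17–20 there). It also develops variance, matrix Hoeffding and Bernstein inequalities for mixing data (Propositions 24–26).

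Our proof needs none of those exponential bounds, for two reasons.

1. The sampling error is at most a constant times the deviation of a *single* bounded sample mean from its expectation. The same deviation decides whether the estimator exists. The pseudo-inverse, the fitted transition matrix and its resolvent never have to be estimated, even when the covariance is singular.
2. For a bounded sample mean, a variance bound already controls the whole tail of the sequence. One inequality then gives almost-sure convergence and both kinds of uniformity.

Section 2 fixes the setting and Section 3 states the results. Section 4 discusses earlier work and Section 5 concludes. The complete proof of the main theorem is Section A, which invokes no outside result. Sections B and C prove two complements and are not used in it.

## 2 Preliminary

We write $\langle f\rangle_p$ for the mean of $f$ under $p$ and $X^+$ for the pseudo-inverse of $X$. The norm $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm.

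### 2.1 Problem Setup

A Markov decision process has state space $\mathcal S$, action space $\mathcal A$, initial distribution $p_0$ and discount factor $\gamma\in[0,1)$. Rewards lie in $[0,1]$ and have mean $\bar r(s,a)$. For a target policy $\pi$, let $p_0^\pi$ be the law of the first state-action pair, and let $(Pf)(s,a)$ be the expectation of $f$ at the pair following $(s,a)$. The discounted occupancy $\nu$ and the policy value are given by

$$\langle f\rangle_\nu:=(1-\gamma)\sum_{h\ge0}\gamma^h\langle P^hf\rangle_{p_0^\pi},\qquad J(\pi):=\frac{\langle\bar r\rangle_\nu}{1-\gamma}.\tag{1}$$

The data $\Xi^n=(\Xi_1,\dots,\Xi_n)$ are the first $n$ terms of a sequence of transitions $\Xi_i=(S_i,A_i,R_i,S_i')$. The pair $(S_i,A_i)$ may depend on the past. Given that pair and the past, $(R_i,S_i')$ is drawn from the environment. The law of the data stays fixed when we vary $p_0$ and $\pi$. Let $\mu$ be the average of the laws of $(S_i,A_i)$ over $i\le n$, and write $\mathbb E_i:=\mathbb E[\,\cdot\mid\Xi^i]$.

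**Assumption 1 (Mixing).** Let $g(0):=1$. For $1\le h<n$, let $g(h)$ be the supremum of $|\mathbb P(E'\mid E)-\mathbb P(E')|$ over $i\le n-h$, non-null events $E$ determined by $\Xi^i$, and events $E'$ determined by $(\Xi_{i+h},\dots,\Xi_n)$. There is a constant $G$ such that $1+2\sum_{h=1}^{n-1}\sqrt{g(h)}\le G$ for every $n$.

### 2.2 Linear Direct Method

Fix a feature map $\phi:\mathcal S\times\mathcal A\to\mathbb R^K$.

**Assumption 2 (Boundedness).** $\|\phi(s,a)\|\le1$ for all $(s,a)$.

Put $x_0:=\langle\phi\rangle_{p_0^\pi}$ and $\psi_\pi(s):=\mathbb E_{a\sim\pi(\cdot|s)}\phi(s,a)$, and abbreviate $\phi_i:=\phi(S_i,A_i)$ and $\psi_i:=\psi_\pi(S_i')$. The sample moments

$$\hat\Sigma:=\frac1n\sum_{i=1}^n\phi_i\phi_i^\top,\qquad \hat C:=\frac1n\sum_{i=1}^n\phi_i\psi_i^\top,\qquad \hat y:=\frac1n\sum_{i=1}^nR_i\phi_i$$

have expectations $\Sigma=\langle\phi\phi^\top\rangle_\mu$, $C=\langle\phi(P\phi)^\top\rangle_\mu$ and $y=\langle\bar r\phi\rangle_\mu$. We exclude the trivial case $\Sigma=0$ and let $c_*$ be the smallest nonzero eigenvalue of $\Sigma$.

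**Definition 1 (Estimator and projection).** The least-norm least-squares model and its population counterpart are

$$(\hat b,\hat F):=(\hat\Sigma^+\hat y,\ \hat C^\top\hat\Sigma^+),\qquad (b^\sharp,F^\sharp):=(\Sigma^+y,\ C^\top\Sigma^+).$$

Whenever the inverses exist, set

$$\hat\theta:=(I-\gamma\hat F^\top)^{-1}\hat b,\qquad \hat J(\pi):=x_0^\top\hat\theta,\qquad \theta^\sharp:=(I-\gamma F^{\sharp\top})^{-1}b^\sharp,\qquad Q^\sharp:=\theta^{\sharp\top}\phi.$$

**Assumption 3 (Compatibility).** The matrix $I-\gamma F^\sharp$ is invertible. We write $\rho:=\|(I-\gamma F^\sharp)^{-1}\|$.

Our three assumptions are Assumptions 1, 2 and 4 of Miyaguchi (2021). We do not assume that $\Sigma$ is invertible.

**Definition 2 (Residual functions).** Let $\mathcal R_B:=\bar r+\gamma PQ^\sharp-Q^\sharp$ and $\mathcal R_\chi:=\nu/\mu-w^\sharp$, where $w^\sharp$ is the least-squares fit of the density ratio $\nu/\mu$ by a linear function of $\phi$. Thus

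$$\langle\mathcal R_B\mathcal R_\chi\rangle_\mu=\langle\mathcal R_B\rangle_\nu-\langle\mathcal R_Bw^\sharp\rangle_\mu.$$

We use only the right-hand side, and only the fact that $w^\sharp$ is linear in $\phi$. In this form the results also apply when the density ratio does not exist.

## 3 Main Results

The quantity to be controlled is

$$\mathrm{Err}_n:=\hat J(\pi)-J(\pi)+\frac{\langle\mathcal R_B\mathcal R_\chi\rangle_\mu}{1-\gamma}.$$

Let $\Delta_n:=\min\{1,\sup_{p_0}|\mathrm{Err}_n|\}$, with $\Delta_n:=1$ if $\hat\theta$ does not exist.

For nonstationary data, $\mu$ and the quantities derived from it can vary with $n$. The original limit argument treats $\rho$ and $c_*$ as constants. We make this explicit through a bound $\kappa$ on their ratio. If $\mu$ does not vary with $n$, one simply takes $\kappa=\rho/c_*$.

**Theorem 1.** *Suppose that Assumptions 1–3 hold and $\rho/c_*\le\kappa$ for all $n$. Put $\Lambda:=2\kappa(1+\kappa)$. Then, for all integers $n,m\ge1$,*

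$$\mathbb E\,\Delta_n^2\le\frac{10\,G\Lambda^2}{n},\qquad \mathbb E\sup_{n\ge m^2}\Delta_n^2\le\frac{360\,G\Lambda^2}{m}.\tag{2}$$

*In particular:*

1. *Almost surely, $\hat J(\pi)$ exists for all large $n$ and $\mathrm{Err}_n\to0$ uniformly in $p_0$. The rate is $O(1/\sqrt n)$ in probability.*
2. *If the hypotheses hold with one $\kappa$ for all $\pi$, then the convergence and the rate are also uniform in $\pi$: for every $t>0$,*

$$\sup_\pi\mathbb P\Big(\sup_{n\ge m^2}\Delta_n>t\Big)\le\frac{360\,G\Lambda^2}{mt^2},\qquad \sup_\pi\mathbb P\big(\sqrt n\,\Delta_n>t\big)\le\frac{10\,G\Lambda^2}{t^2}.$$

*Proof (sketch).* Telescoping gives $\mathrm{Err}_n=x_0^\top(\hat\theta-\theta^\sharp)$. The two parameters solve linear systems whose coefficients are a sample mean and its expectation. Hence $\Delta_n$ is at most $\Lambda$ times the deviation of that mean, whose second moment we compute. Section A gives the full proof.

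Items 1 and 2 give Theorem 6 of Miyaguchi (2021) in the form established in Section A of that paper, including singular $\Sigma$. Since $c_*$ does not depend on $\pi$, for fixed $\mu$ the hypothesis of item 2 is exactly the original condition $\sup_\pi\rho<\infty$. The same proof applies if $n$ is restricted to a subset of sample sizes, such as the large ones or the multiples of an episode length.

The original proof passes through a finite-sample bound, Theorem 13 there. We do not need that bound, but our reduction also yields it. To state it, let $T:=(I-\gamma F^{\sharp\top})^{-1}\Sigma^+$ and $\sigma:=(1-\gamma)x_0^\top T\phi$. Let $\alpha^2(s,a)$ be the variance of $R+\gamma Q^\sharp(S',A')$ in one transition from $(s,a)$ under $\pi$. Set $\bar\alpha:=\langle\sigma^2\alpha^2\rangle_\mu^{1/2}$ and $\bar\beta:=\langle\sigma^2\mathcal R_B^2\rangle_\mu^{1/2}$.

**Theorem 2.** *Suppose that Assumptions 1–3 hold. Fix $p_0$, $\pi$ and $\delta\in(0,1)$, and put $\kappa:=\rho/c_*$, $\bar V:=1+2\|\theta^\sharp\|$ and $\ell:=\ln(6/\delta)$. If $n\ge160\,G^2\kappa^2\ell$, then with probability at least $1-\delta$ the estimator exists and*

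$$|\mathrm{Err}_n|\le\frac{\bar\alpha+\sqrt{2G}\,\bar\beta}{1-\gamma}\sqrt{\frac{2\ell}{n}}+6\,\bar V\kappa G\Big(\frac\ell n\Big)^{3/4}+88\,\bar V\kappa^2G^2\,\frac\ell n.$$

This implies the original bound, because $\ell\le\min\{\ln(12/\delta),\,3\ln(2/\delta)\}$ and $160\,\ell\le512\ln(8K/\delta)$. The dimension $K$ no longer appears in the remainder or in the sample-size condition. The proof is in Section B.

In item 2 of Theorem 1, the supremum over policies stands outside the probability. The same is true of the original argument, whose exceptional event depends on $\pi$. The next proposition shows that this cannot be improved in general.

**Proposition 3.** *Under the hypotheses of item 2 of Theorem 1, $\sup_\pi\Delta_n\to0$ almost surely if $\mathcal S$ is finite. For $\mathcal S=[0,1]$ this can fail, even with i.i.d. data, $K=1$, and $\rho=c_*=1$ for every policy.*

## 4 Related Work

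**The error formula.** The formula, and the form of the bound in Theorem 2, are due to Miyaguchi (2021). That paper contains the only earlier proof at this generality that we know of. Product expressions for the bias also occur in doubly robust OPE (Kallus and Uehara, 2019; Tang et al., 2020; Uehara et al., 2020). Lemma 4 below is the usual telescoping and orthogonality argument, which Miyaguchi uses as well.

**Least-squares temporal differences.** Solving a fitted linear model is known to be equivalent to the LSTD method of Bradtke and Barto (1996); see Boyan (1999) and Parr et al. (2008). Studying LSTD through the coefficients of its linear system is also classical (Nedić and Bertsekas, 2003; Pires and Szepesvári, 2012). Lemma 5 carries out this idea on the range of $\Sigma$. Perdomo et al. (2022) and Amortila et al. (2026) obtain refined instance-dependent bounds, the latter with a dimension-free leading term. Their main results assume i.i.d. data, a realizable value function and an invertible covariance, so they do not give Theorem 1.

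**Probabilistic tools.** Passing from a variance bound to a strong law along the perfect squares is the method of Rajchman (1932). The uniformity in item 2 of Theorem 1 is that of the uniform strong law of Chung (1951). In Section B, the variance decomposition and the combination of the Azuma and Freedman inequalities follow Miyaguchi. The saving in that section comes from Lemma 5.

## 5 Conclusion

Under the hypotheses of Theorem 1, the exact error formula follows from the stability of one linear system and the variance of one sample mean. The argument uses mixing only to bound a sum of pairwise covariances. Its limitation is that second moments give polynomial tails and crude constants. For logarithmic dependence on the confidence level, as in Theorem 2, we still use martingale inequalities.

## A Proof of Theorem 1

Let $H:=\operatorname{range}\Sigma$. Every $v\in\ker\Sigma$ has $\langle(v^\top\phi)^2\rangle_\mu=0$, so $\phi\in H$ holds $\mu$-almost everywhere. Consequently, $y$ and the columns of $C$ lie in $H$. Likewise, $\hat y$ and the columns of $\hat C$ lie in $\operatorname{range}\hat\Sigma=\operatorname{span}\{\phi_i\}$, which is almost surely contained in $H$. We work on this almost-sure event. With $\Gamma:=\Sigma-\gamma C$ and $\hat\Gamma:=\hat\Sigma-\gamma\hat C$, it follows that

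$$\Gamma=\Sigma(I-\gamma F^{\sharp\top}),\quad \Gamma\theta^\sharp=y,\qquad \hat\Gamma=\hat\Sigma(I-\gamma\hat F^\top),\quad \hat\Gamma\hat\theta=\hat y,\tag{3}$$

the last whenever $\hat\theta$ exists.

**Lemma 4 (Bias).** *If $\hat\theta$ exists, then $\mathrm{Err}_n=x_0^\top(\hat\theta-\theta^\sharp)$.*

*Proof.* By (3), $\langle\mathcal R_B\phi\rangle_\mu=y-\Gamma\theta^\sharp=0$, so $\langle\mathcal R_Bw^\sharp\rangle_\mu=0$. The series (1) telescopes for $f=Q^\sharp-\gamma PQ^\sharp$. Therefore

$$\langle\mathcal R_B\mathcal R_\chi\rangle_\mu=\langle\bar r\rangle_\nu-\langle Q^\sharp-\gamma PQ^\sharp\rangle_\nu=(1-\gamma)\big(J(\pi)-x_0^\top\theta^\sharp\big).\qquad\square$$

The only sample mean we need is the $K\times(K+1)$ matrix

$$\hat M:=[\,\hat y,\ -\hat\Gamma\,]=\frac1n\sum_{i=1}^n\phi_i\big(R_i,\ \gamma\psi_i^\top-\phi_i^\top\big),\qquad e_n:=\|\hat M-\mathbb E\hat M\|_F.$$

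Each summand has Frobenius norm at most $\sqrt5$.

**Lemma 5 (Stability).** *If $\kappa e_n\le1/2$, then $\hat\theta$ exists and $\|\hat\theta-\theta^\sharp\|\le2\kappa(1+\|\theta^\sharp\|)e_n\le\Lambda e_n$.*

*Proof.* The matrix $T=(I-\gamma F^{\sharp\top})^{-1}\Sigma^+$ has norm at most $\kappa$. Let $v\in H$. Then $(I-\gamma F^{\sharp\top})v=v-\gamma\Sigma^+Cv$ lies in $H$, so (3) gives $T\Gamma v=v$. Hence $\|v\|\le\kappa\|\Gamma v\|\le\kappa\|\hat\Gamma v\|+\|v\|/2$, that is,

$$\|v\|\le2\kappa\|\hat\Gamma v\|\qquad\text{for all }v\in H.\tag{4}$$

If $(I-\gamma\hat F^\top)v=0$, then $v=\gamma\hat\Sigma^+\hat Cv\in H$ and $\hat\Gamma v=0$, so $v=0$ by (4). Thus $\hat\theta$ exists.

Both $\hat\theta=\hat\Sigma^+(\hat y+\gamma\hat C\hat\theta)$ and $\theta^\sharp=\Sigma^+(y+\gamma C\theta^\sharp)$ lie in $H$, and (3) gives

$$\hat\Gamma(\hat\theta-\theta^\sharp)=\hat y-\hat\Gamma\theta^\sharp=(\hat M-\mathbb E\hat M)\begin{pmatrix}1\\ \theta^\sharp\end{pmatrix}.\tag{5}$$

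Apply (4) to $\hat\theta-\theta^\sharp$, and note that $\|\theta^\sharp\|=\|Ty\|\le\kappa$. $\square$

**Lemma 6 (Second moments).** *Let $f$ take values in a Euclidean space, with $\|f\|\le L$. Put $Z_i:=f(\Xi_i)-\mathbb Ef(\Xi_i)$ and $d_n:=\|\frac1n\sum_{i\le n}Z_i\|$. Under Assumption 1,*

$$\mathbb E\,d_n^2\le\frac{2L^2G}{n},\qquad \mathbb E\sup_{n\ge m^2}d_n^2\le\frac{72L^2G}{m}.$$

*Proof.* Let $U$ be a vector-valued function of $(\Xi_{i+h},\dots,\Xi_n)$ with $\|U\|\le L$. Conditioning on an event determined by $\Xi^i$ changes the law of $U$ by at most $g(h)$ in total variation. It therefore changes the mean of $u\cdot U$ by at most $2Lg(h)$ for each unit vector $u$. The event is arbitrary, and $u$ may run through a countable dense set, so

$$\|\mathbb E_iU-\mathbb EU\|\le2Lg(h)\quad\text{almost surely}.\tag{6}$$

This is trivially true for $h=0$ as well.

For $i<j$ we obtain $\mathbb E[Z_i\cdot Z_j]=\mathbb E[f(\Xi_i)\cdot\mathbb E_iZ_j]\le2L^2g(j-i)$. Since $\mathbb E\|Z_i\|^2\le L^2$ and $g\le\sqrt g$, expanding the square gives the first bound.

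If $k^2\le n<(k+1)^2$, the sums up to $n$ and up to $k^2$ differ by at most $2k$ terms, each of norm at most $2L$. Hence $d_n\le d_{k^2}+4L/k$, and

$$\mathbb E\sup_{n\ge m^2}d_n^2\le\sum_{k\ge m}\Big(2\,\mathbb E\,d_{k^2}^2+\frac{32L^2}{k^2}\Big)\le36L^2G\sum_{k\ge m}\frac1{k^2}\le\frac{72L^2G}{m}.\qquad\square$$

*Proof of Theorem 1.* We claim that

$$\Delta_n\le\Lambda e_n.\tag{7}$$

If $\kappa e_n\le1/2$, this follows from Lemmas 4 and 5, because $\|x_0\|\le1$ for every $p_0$. Otherwise the right-hand side exceeds $1$.

Lemma 6, applied to the summands of $\hat M$ with $L=\sqrt5$, now gives (2). Letting $m\to\infty$ shows that $\mathbb E\limsup_n\Delta_n^2=0$, so $\Delta_n\to0$ almost surely. The rate and item 2 follow from (2) by Markov's inequality, since the constants involve only $G$ and $\kappa$. $\square$

## B Proof of Theorem 2

This section uses three general inequalities. In the first two, $D_1,\dots,D_n$ are martingale differences with $\|D_j\|\le d$.

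- **(P)** (Pinelis, 1994, Theorem 3.5.) In any Euclidean space, $\mathbb P\big(\|\sum_jD_j\|>d\sqrt{2n\ell}\big)\le2e^{-\ell}$.
- **(F)** (Freedman, 1975, Theorem 1.6.) For real $D_j$, let $W:=\sum_j\mathbb E_{j-1}D_j^2$. Then $\mathbb P(|\sum_jD_j|\ge a,\ W\le w)\le2\exp\big(-a^2/(2w+2da)\big)$ for $a,w>0$. The bound is at most $2e^{-\ell}$ when $a=\sqrt{2w\ell}+2d\ell$.
- **(C)** (Bradley, 2005, (1.13).) The correlation between real square-integrable functions of $\Xi_i$ and of $\Xi_k$ is at most $2\sqrt{g(|i-k|)}$.

For any $f$ with $\|f\|\le L$, inequality (6) bounds the differences $D_j:=(\mathbb E_j-\mathbb E_{j-1})\sum_if(\Xi_i)$ by

$$\|D_j\|\le\sum_{i\ge j}\Big(\|(\mathbb E_j-\mathbb E)f(\Xi_i)\|+\|(\mathbb E_{j-1}-\mathbb E)f(\Xi_i)\|\Big)\le2LG.\tag{8}$$

### B.1 Linearization

By (8) and (P), we have $e_n^2\le40G^2\ell/n$ outside an event of probability at most $2e^{-\ell}$. The condition on $n$ then gives $\kappa e_n\le1/2$, so Lemma 5 applies. Its proof shows that $v:=\hat\theta-\theta^\sharp$ satisfies

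$$v=T\Gamma v=T(\hat y-\hat\Gamma\theta^\sharp)-T(\hat\Gamma-\Gamma)v.$$

Define

$$\varepsilon_i:=R_i+\theta^{\sharp\top}(\gamma\psi_i-\phi_i),\qquad f_i:=\varepsilon_i\,x_0^\top T\phi_i,\qquad Y:=\sum_{i=1}^nf_i=n\,x_0^\top T(\hat y-\hat\Gamma\theta^\sharp).$$

Then $|f_i|\le L:=\kappa\bar V$, and $\mathbb EY=0$ by (5). Lemmas 4 and 5 yield

$$\Big|\mathrm{Err}_n-\frac Yn\Big|\le\kappa e_n\|v\|\le2\kappa^2\bar Ve_n^2\le80\,\bar V\kappa^2G^2\,\frac\ell n.\tag{9}$$

### B.2 Variance of $Y$

Let a subscript $i$ on $\sigma$ and $\mathcal R_B$ denote evaluation at $(S_i,A_i)$, and split

$$(1-\gamma)Y=\sum_i\sigma_i(\varepsilon_i-\mathcal R_{B,i})+\sum_i\sigma_i\mathcal R_{B,i}.$$

Given $(\Xi^{i-1},S_i,A_i)$, the variable $\varepsilon_i$ has mean $\mathcal R_{B,i}$. Its conditional variance is at most $\alpha^2(S_i,A_i)$, since averaging over $A'$ cannot increase variance. The first sum thus has uncorrelated terms and variance at most $n\bar\alpha^2$.

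Let $\tau_i$ be the variance of the $i$-th term of the second sum. By (C), that sum has variance at most

$$\sum_{i,k}\sqrt{g(|i-k|)}\,(\tau_i+\tau_k)\le2G\sum_i\tau_i\le2Gn\bar\beta^2.$$

Hence

$$\sqrt{\operatorname{Var}Y}\le\sqrt n\;\frac{\bar\alpha+\sqrt{2G}\,\bar\beta}{1-\gamma}.\tag{10}$$

### B.3 Concentration of $Y$

Let $D_j:=(\mathbb E_j-\mathbb E_{j-1})Y$ and define $W$ as in (F), so that $\mathbb EW=\operatorname{Var}Y$. Put $U_j:=\operatorname{Var}(Y\mid\Xi^j)$. Then $\mathbb E_jW=\sum_{i\le j}\mathbb E_{i-1}D_i^2+U_j$, and the sum is determined by $\Xi^{j-1}$. Therefore

$$(\mathbb E_j-\mathbb E_{j-1})W=U_j-\mathbb E_{j-1}U_j.\tag{11}$$

We show that $U_j$ is nearly constant. Put $Z_i:=f_i-\mathbb Ef_i$ and $Y_{>j}:=\sum_{i>j}Z_i$. Then $U_j=\mathbb E_jY_{>j}^2-(\mathbb E_jY_{>j})^2$, and (6) gives $|\mathbb E_jY_{>j}|\le LG$. For $j<i\le k$, we have two bounds:

$$\begin{aligned}
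|(\mathbb E_j-\mathbb E)[Z_iZ_k]|&\le8L^2g(i-j)&&\text{(apply (6) to }Z_iZ_k),\\
|(\mathbb E_j-\mathbb E)[Z_iZ_k]|&\le8L^2g(k-i)&&\text{(condition on }\Xi^i\text{ and apply (6) to }f_k).
\end{aligned}$$

Summing their geometric mean gives

$$|(\mathbb E_j-\mathbb E)Y_{>j}^2|\le16L^2\Big(\sum_{h\ge1}\sqrt{g(h)}\Big)\Big(\sum_{h\ge0}\sqrt{g(h)}\Big)\le4L^2(G-1)(G+1).$$

Thus $U_j$ is within $5L^2G^2$ of the constant $\mathbb EY_{>j}^2$, and (11) is at most $10L^2G^2$ in absolute value. By (P),

$$W\le w:=\operatorname{Var}Y+10L^2G^2\sqrt{2n\ell}$$

outside an event of probability at most $2e^{-\ell}$. By (8) and (F), outside a further event of probability at most $2e^{-\ell}$,

$$|Y|\le\sqrt{2w\ell}+4LG\ell\le\sqrt{2\ell\operatorname{Var}Y}+6LG\,n^{1/4}\ell^{3/4}+4LG\ell.\tag{12}$$

Finally, $T\Gamma$ is the identity on $H\ne\{0\}$ and $\|\Gamma\|\le2$, so $\kappa\ge1/2$. Since also $G\ge1$, we have $4LG\le8\bar V\kappa^2G^2$. Combining (9), (10) and (12) proves the stated bound, with total failure probability at most $6e^{-\ell}=\delta$. $\square$

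## C Proof of Proposition 3

Suppose that $\mathcal S$ is finite, and put $u_s:=\frac1n\sum_i\phi_i\mathbf 1\{S_i'=s\}$. Then $\hat C-C=\sum_s(u_s-\mathbb Eu_s)\psi_\pi(s)^\top$, so

$$\sup_\pi e_n\le\|\hat y-y\|+\|\hat\Sigma-\Sigma\|_F+\sum_{s\in\mathcal S}\|u_s-\mathbb Eu_s\|.$$

Each term tends to zero almost surely by Lemma 6. The null event excluded at the start of Section A does not depend on $\pi$, so (7) proves the first assertion.

For the second, take $\mathcal S=[0,1]$, $\mathcal A=\{-1,1\}$, $\gamma=1/2$, $\phi(s,a)=a$ and reward $(1+a)/2$. Let all the $S_i$, $A_i$ and $S_i'$ be independent and uniform. For every fixed policy, $\Sigma=1$, $C=0$ and $y=1/2$. Hence $\rho=c_*=1$ and $\theta^\sharp=1/2$.

Almost surely, the $S_i'$ are distinct and $\hat y\to1/2$. For any such realization, consider the measurable policy that plays $A_i$ at $S_i'$ for every $i$, and plays $1$ elsewhere. It has $\hat\Sigma=\hat C=1$, so $\hat\theta=2\hat y\to1$. For uniform $p_0$ it has $x_0=1$, and Lemma 4 gives $\mathrm{Err}_n\to1/2$. Therefore $\liminf_n\sup_\pi\Delta_n\ge1/2$ almost surely. $\square$
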